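# The Optimal Deterministic Rate for Distributed Optimization with Coupling Constraints and Per-Agent Budgets of Local Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many local subproblems each agent must solve in convex optimization with affine equality and nonlinear inequality couplings. Agent $i$ is accessed only by minimizing its local Lagrangian, at most $N_i\ge2$ times. Its dual function has curvature at most $l_i$, and its contribution to the constraints ranges over a set of diameter at most $M_i$. One of these two bounds may be infinite. Some optimal multiplier has norm at most $R$. For every choice of these parameters, we find the minimax error of deterministic algorithms, up to universal constants, when the number of couplings is large. With curvature bounds alone it is $R\sum_i l_i/N_i^2$, and the agents' last local solutions attain it. Without strong convexity it is $\sum_iM_i/N_i+(\sum_iM_i^2/N_i)^{1/2}$. The upper bound comes from an accelerated algorithm in which every agent works at its own pace. The lower bound shows that the agents' errors add up even when their budgets differ by many orders of magnitude. Communication is not optimized.

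## I. Introduction

In a coupling-constraint problem (CCP), agents with private costs and private feasible sets share a list of global constraints. Economic dispatch is the standard example, with an affine power balance and nonlinear emission limits. Dual methods coordinate the agents through prices, and each agent answers a price by solving a local subproblem. These solves can differ greatly in cost, and the agents can differ just as much in their sensitivity to prices.

Distributed methods for the CCP usually ask every agent for one solve per iteration. Augmented Lagrangian tracking [2] converges asymptotically, and the methods in [3], [4] have rate $O(1/N)$ after $N$ iterations. Qiu, Qian, Lin, and Shamash [1] show that strongly convex costs give smooth local dual functions, with an agent-dependent constant, even for nonsmooth nonlinear couplings. They report a non-ergodic rate $O(1/N^2)+O(1/N)$. With exact aggregation, Nesterov's method gives $O(R\sum_il_i/N^2)$ [7]. The optimal methods for affine couplings in [5], [6] count gradients, matrix products, and communications separately, but again in rounds common to all agents.

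Separate counts for the terms of a sum are the subject of gradient sliding. Optimal bounds are known for two terms [8], [9]. The recursive method in [10] handles $n$ terms with a prefactor exponential in $n$. Woodworth and Srebro [11] prove tight bounds for $n$ smooth terms with equal constants, and for Lipschitz terms with a proximal oracle. These results do not say which budgets $(N_1,\dots,N_n)$ suffice for a given accuracy.

We answer this question. With the parameters of the abstract, define

$$
\epsilon_i=\min\Big\{\frac{Rl_i}{N_i^2},\frac{M_i}{N_i}\Big\},\qquad \mathcal E_1=\sum_{i=1}^n\epsilon_i,
$$

$$
\mathcal E_2=\min_{S\subseteq\{1,\dots,n\}}\Big\{\max_{i\in S}\frac{Rl_i}{N_i^2}+\Big(\sum_{i\notin S}\frac{M_i^2}{N_i}\Big)^{1/2}\Big\},\qquad \mathcal E=\mathcal E_1+\mathcal E_2. \tag{1}
$$

We prove that the deterministic minimax error is $\Theta(\mathcal E)$, for both the primal and the dual problem (Theorems 1 and 3). If all costs are strongly convex, the error $O(R\sum_il_i/N_i^2)$ is attained without averaging decisions (Theorem 2). Three consequences follow.

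1. With curvature bounds alone and equally costly solves, an agent's optimal share of a large total budget is proportional to $l_i^{1/3}$.
2. The optimal prefactor for deterministic sliding with $n$ smooth terms is $\Theta(\sqrt n)$, whatever their smoothness constants.
3. For an average of $n$ Lipschitz convex functions, $N$ subgradients per function give the optimal deterministic rate $1/N+1/\sqrt{nN}$. The classical cyclic bound is $1/\sqrt N$ [12].

The algorithms know the budgets and the parameter bounds. They maintain an aggregated price, so they use more communication than the single neighbor exchange per iteration in [1]. The lower bound needs at least $4\sum_iN_i$ couplings. It does not cover randomized algorithms, which can be faster [11], or augmented local subproblems.

Section II states the problem and Section III develops the algorithm. Section IV proves the upper and lower bounds, Section V derives the consequences, and Section VI concludes.

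**Notation:** Norms are Euclidean, $P_Y$ is the projection onto $Y$, and $[u]_+=\max\{u,0\}$. We set $1/\infty=0$, and a maximum over the empty set is zero. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ in our results are universal, and we do not optimize them.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ are the nodes of a connected undirected graph. They solve

$$
\min_{x\in X}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(B_ix_i-b_i)=0,\quad\sum_{i=1}^nh_i(x_i)\le0, \tag{2}
$$

where $X=X_1\times\dots\times X_n$, $X_i\subset\mathbb R^p$, $B_i\in\mathbb R^{d\times p}$, and $h_i$ takes values in $\mathbb R^m$. Write

$$
r_i(x_i)=(B_ix_i-b_i,\ h_i(x_i)),\qquad r(x)=\sum_ir_i(x_i),\qquad Y=\mathbb R^d\times\mathbb R^m_+ .
$$

The local Lagrangians are $L_i(x_i,y)=f_i(x_i)+\langle y,r_i(x_i)\rangle$, and $L=\sum_iL_i$.

**Assumption 1.** Each $X_i$ is nonempty, compact, and convex. The function $f_i$ and the components of $h_i$ are convex and continuous on $X_i$. There are $l_i,M_i\in(0,\infty]$, not both infinite, such that:

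1. the set $r_i(X_i)$ has diameter at most $M_i$;
2. if $l_i<\infty$, then $f_i$ is $\mu_i$-strongly convex and $r_i$ is $\sqrt{l_i\mu_i}$-Lipschitz on $X_i$, for some $\mu_i>0$.

**Assumption 2.** $L$ has a saddle point $(x^*,y^*)$ on $X\times Y$ with $\|y^*\|\le R$, where $R>0$.

The assumptions of [1] imply these, with $l_i=(\|B_i\|^2+l_h^2)/\mu_f$ in the notation used there. Slater's condition supplies the saddle point.

A *solve* by agent $i$ at a price $y\in Y$ returns a minimizer $x_i$ of $L_i(\cdot,y)$ over $X_i$, together with $f_i(x_i)$ and $r_i(x_i)$. We call $x_i$ a *response*. An algorithm knows the dimensions and the numbers $l_i,M_i,R$, and learns everything else through solves. It may choose each agent and each price as any deterministic function of all earlier answers. It uses at most $N_i\ge2$ solves of agent $i$.

With $f^*=f(x^*)$, the error of an output $x$ is

$$
\operatorname{Err}(x)=\|P_Yr(x)\|+\frac{|f(x)-f^*|}{R}\quad\text{for }x\in X,
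$$

and $\operatorname{Err}(x)=\infty$ otherwise. The first term is the violation of the coupling constraints. Since $L(x,y^*)\ge f^*$, every $x\in X$ satisfies

$$
f(x)-f^*\ge-R\,\|P_Yr(x)\|. \tag{3}
$$

## III. Algorithm Development

### A. Dual Problem

Let $g_i(y)=-\min_{X_i}L_i(\cdot,y)$ and $G=\sum_ig_i$. The point $y^*$ minimizes $G$ over $Y$, and $G(y^*)=-f^*$. We measure the error of a price by

$$
\operatorname{Gap}(y)=\big(G(y)-G(y^*)\big)/R .
$$

The following standard fact is the form of [1, Proposition 1] that we need.

**Proposition 1.** Under Assumption 1, let $x,x'$ be responses of agent $i$ to $y,y'\in Y$, and put $u=r_i(x)$ and $u'=r_i(x')$. Then

$$
g_i(y')\ge g_i(y)-\langle u,y'-y\rangle+\frac1{2l_i}\|u-u'\|^2. \tag{4}
$$

If $l_i<\infty$, then $g_i$ has the $l_i$-Lipschitz gradient $\nabla g_i(y)=-u$ on $Y$.

*Proof.* We have $L_i(x,y')=-g_i(y)+\langle u,y'-y\rangle$ and $L_i(x',y')=-g_i(y')$. The difference $L_i(x,y')-L_i(x',y')$ is nonnegative. If $l_i<\infty$, strong convexity bounds it below by $\frac{\mu_i}2\|x-x'\|^2\ge\frac1{2l_i}\|u-u'\|^2$. This proves (4). Adding (4) to its version with $y$ and $y'$ exchanged gives $\|u-u'\|\le l_i\|y-y'\|$. Thus $-u$ is a Lipschitz selection of subgradients, and hence the gradient. ∎

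### B. Accelerated Distributed Algorithm

The agents act on a common price $z\in Y$ through *bids*, which are concave quadratic functions of the price. For a parameter $\beta>0$, the operation $\operatorname{Clear}(Q)$ replaces $z$ by

$$
z^+=\arg\max_{z'\in Y}\Big\{Q(z')-\frac\beta2\|z'-z\|^2\Big\}.
$$

All bids below have Hessians that are multiples of the identity, so this is one projection onto $Y$.

A virtual clock runs over $[0,1]$. Agent $i$ divides it into $K_i=N_i-1$ *periods* $(s_{k-1},s_k]$, where

$$
s_k=\frac{k^2}{K_i^2},\qquad a_k=s_k-s_{k-1}=\frac{2k-1}{K_i^2}.
$$

We omit the index $i$ when one agent is under discussion. Throughout period $k$, the agent maintains the standing bid

$$
Q_i(z)=\langle c_k,z\rangle-\frac{\gamma_i}{2a_k}\|z-w_{k-1}\|^2 .
$$

It revises the vectors $c_k$ and $w_{k-1}$ only when the period ends. There are two types of agent.

- An *averaging agent* has $l_i<\infty$ and $\gamma_i=9l_i/K_i^2$. It reacts to the mean price over its last period.
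- A *sampling agent* has $M_i<\infty$, $\gamma_i=M_i/(RK_i)$, and $\eta_i=\gamma_iK_i^2/4$. It reacts to the instantaneous price, and adjusts $c_k$ to cancel the bias that this causes.

Let $0=\tau_0<\dots<\tau_J=1$ be the endpoints of all periods of all agents.

---

**Algorithm 1** Accelerated algorithm with individual budgets

1. Choose $y^0\in Y$ and set $z=y^0$. Each agent sets $y_0=w_0=y^0$, computes a response $x_0$ to $y_0$, and sets $c_1=u_0=r_i(x_0)$.
2. For $j=1,\dots,J$, run $\operatorname{Clear}\big((\tau_j-\tau_{j-1})\sum_iQ_i\big)$ and record $z(s)=z$ for $s\in(\tau_{j-1},\tau_j]$. Then the agents having a period $k$ that ends at $\tau_j$ perform the following steps, one agent at a time.
   - (a) Compute $\bar z_k=a_k^{-1}\int_{s_{k-1}}^{s_k}z(s)\,ds$.
   - (b) An averaging agent sets $w_k=\bar z_k$. A sampling agent runs $\operatorname{Clear}\big(a_k\langle u_{k-1}-c_k,\cdot\rangle-\frac\gamma2\|\cdot-\bar z_k\|^2\big)$ and then sets $w_k=z$.
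   - (c) Set $y_k=(s_{k-1}y_{k-1}+a_kw_k)/s_k$ and compute a response $x_k$ to $y_k$. Set $u_k=r_i(x_k)$ and $\Delta_k=a_k(u_k-u_{k-1})$.
   - (d) An averaging agent sets $c_{k+1}=u_k+\Delta_k/a_{k+1}$. A sampling agent runs $\operatorname{Clear}(\langle\Delta_k,\cdot\rangle)$ and sets $c_{k+1}=c_k+\eta a_k(w_k-\bar z_k)$.
3. Return $\hat y=\int_0^1z(s)\,ds$ and, for each agent, $\bar x_i=\sum_{k=1}^{K_i}a_kx_k$.

---

Agent $i$ makes exactly $N_i$ solves. Every $y_k$ lies in $Y$, so the local subproblems are convex.

No coordinator is needed. A token can carry $z$, the running integral of $z(s)$, and the coefficients of $\sum_iQ_i$, which make up $O(d+m)$ numbers. After one initial pass through the network, it travels along one shortest path per solve.

For a single agent, the averaging rule is essentially the gradient extrapolation method of Lan and Zhou [13]. The two price moves of a sampling agent are an optimistic gradient step [14], evaluated at averaged points as in [15]. The standing bids and the bias correction allow any number of such iterations, on unrelated schedules, to share one price.

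## IV. Convergence Analysis

### A. Convergence Rate

**Proposition 2.** Under Assumption 1, Algorithm 1 satisfies, for every $y\in Y$,

$$
G(\hat y)+\sum_i\sum_{k=1}^{K_i}a_{i,k}L_i(x_{i,k},y)\le\frac{\beta+\sum_i\gamma_i}2\|y-y^0\|^2+\sum_{i\text{ sampling}}\Xi_i, \tag{5}
$$

where

$$
\Xi_i=\frac{2RM_i}{K_i}+\frac1{2\beta}\sum_{k=1}^{K_i}\|\Delta_{i,k}\|^2-\frac{K_i^2}{18l_i}\sum_{k=2}^{K_i}\|\Delta_{i,k}\|^2 .
$$

*Proof.* We repeatedly use the identity

$$
2\langle a-b,y-a\rangle=\|y-b\|^2-\|y-a\|^2-\|a-b\|^2. \tag{6}
$$

*Step 1: the common price.* The optimality condition of $\operatorname{Clear}(Q)$ and (6) give

$$
\langle\nabla Q(z^+),y-z^+\rangle+\frac\beta2\|z^+-z\|^2\le\frac\beta2\big(\|y-z\|^2-\|y-z^+\|^2\big). \tag{7}
$$

Sum (7) over all calls, and divide the left side among the agents. A standing bid contributes, over period $k$,

$$
\int_{s_{k-1}}^{s_k}\Big\langle c_k-\frac\gamma{a_k}(z(s)-w_{k-1}),\,y-z(s)\Big\rangle ds\ \ge\ \big\langle a_kc_k-\gamma(\bar z_k-w_{k-1}),\,y-\bar z_k\big\rangle. \tag{8}
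$$

This is Jensen's inequality, since the integrand is convex in $z(s)$.

For a sampling agent put $\delta_k=w_k-\bar z_k$. Its call in (b) ends at $w_k$, and its call in (d) starts there. By Young's inequality in the second call, the two calls contribute at least

$$
\big\langle a_k(u_{k-1}-c_k)-\gamma\delta_k,\,y-w_k\big\rangle+\langle\Delta_k,y-w_k\rangle-\frac{\|\Delta_k\|^2}{2\beta}. \tag{9}
$$

Let $W_i$ be the sum over $k$ of the right side of (8) and, for a sampling agent, of (9). The right sides of (7) telescope, so

$$
\sum_iW_i\le\frac\beta2\|y-y^0\|^2. \tag{10}
$$

*Step 2: one agent.* Apply (4) to the pair $(y_k,y_{k-1})$ and multiply by $s_{k-1}$. Since $s_{k-1}(y_{k-1}-y_k)=a_k(y_k-w_k)$,

$$
s_{k-1}\big(g(y_k)-g(y_{k-1})\big)\le a_k\langle u_k,y_k-w_k\rangle-\frac{s_{k-1}}{2la_k^2}\|\Delta_k\|^2 .
$$

Add the identity $a_k(g(y_k)+L_i(x_k,y))=a_k\langle u_k,y-y_k\rangle$ and sum over $k$. As $s_{k-1}/a_k^2\ge K^2/9$ for $k\ge2$, we get

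$$
g(y_K)+\sum_ka_kL_i(x_k,y)\le\sum_ka_k\langle u_k,y-w_k\rangle-\frac{K^2}{18l}\sum_{k\ge2}\|\Delta_k\|^2. \tag{11}
$$

*Step 3: averaging agents.* Here $y_K=\hat y$. Also $a_ku_k=a_kc_k+\Delta_k-\Delta_{k-1}$, with $\Delta_0=0$. Put $w_{K+1}=y$. Summation by parts, (6), and Young's inequality give

$$
\begin{aligned}
\sum_ka_k\langle u_k,y-w_k\rangle
&=W_i+\frac\gamma2\|y-y^0\|^2-\frac\gamma2\sum_{k=0}^K\|w_{k+1}-w_k\|^2+\sum_{k=1}^K\langle\Delta_k,w_{k+1}-w_k\rangle\\
&\le W_i+\frac\gamma2\|y-y^0\|^2-\frac\gamma2\|w_1-w_0\|^2+\frac1{2\gamma}\sum_{k=1}^K\|\Delta_k\|^2 .
\end{aligned}
$$

Because $1/(2\gamma)=K^2/(18l)$, the terms with $k\ge2$ cancel in (11). Since $y_1=w_1$, Proposition 1 gives $\|\Delta_1\|\le lK^{-2}\|w_1-w_0\|\le\gamma\|w_1-w_0\|$. Hence

$$
g(\hat y)+\sum_ka_kL_i(x_k,y)\le W_i+\frac\gamma2\|y-y^0\|^2. \tag{12}
$$

*Step 4: sampling agents.* Here $y_K-\hat y=\sum_ka_k\delta_k$. Let $\hat u$ be the value of $r_i$ at a response to $\hat y$. By (4),

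$$
g(\hat y)\le g(y_K)+\sum_ka_k\langle\hat u,\delta_k\rangle .
$$

Expanding the definition of $W_i$ yields

$$
\begin{aligned}
\sum_ka_k\big(\langle u_k,y-w_k\rangle+\langle\hat u,\delta_k\rangle\big)
={}&W_i+\frac1{2\beta}\sum_k\|\Delta_k\|^2+\sum_ka_k\langle\hat u-c_k,\delta_k\rangle\\
&+\gamma\sum_k\big(\langle\bar z_k-w_{k-1},y-\bar z_k\rangle+\langle\delta_k,y-w_k\rangle\big).
\end{aligned}
$$

Applying (6) along the sequence $w_0,\bar z_1,w_1,\bar z_2,\dots$ bounds the second line by $\frac\gamma2\|y-y^0\|^2-\frac\gamma2\sum_k\|\delta_k\|^2$.

Next expand $\|\hat u-c_{k+1}\|^2$ and telescope. Since $\|\hat u-c_1\|\le M$ and $a_k\le2/K$,

$$
\sum_ka_k\langle\hat u-c_k,\delta_k\rangle\le\frac{M^2}{2\eta}+\frac\eta2\sum_ka_k^2\|\delta_k\|^2\le\frac{2RM}K+\frac\gamma2\sum_k\|\delta_k\|^2 .
$$

Together with (11), this proves (12) with $\Xi_i$ added on the right. Summing over the agents and using (10) gives (5). ∎

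**Remark 1.** The proof uses only (4) and the bound $\|u-u'\|\le M_i$. It therefore applies to any convex functions $g_i$ with these properties. In that case $-u_k$ is a subgradient at $y_k$, and $L_i(x_k,y)$ stands for $-g_i(y_k)+\langle u_k,y-y_k\rangle$. This quantity is at least $-g_i(y)$, so the left side of (5) is always at least $G(\hat y)-G(y)$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Make agent $i$ an averaging agent if $Rl_i/N_i^2\le M_i/N_i$, and a sampling agent otherwise. With $y^0=0$ and $\beta=36\mathcal E/R$, Algorithm 1 gives

$$
\operatorname{Err}(\bar x)\le300\,\mathcal E,\qquad\operatorname{Gap}(\hat y)\le41\,\mathcal E .
$$

*Proof.* Since $K_i\ge N_i/2$, both types satisfy $\gamma_i\le36\epsilon_i/R$. Let $S$ attain the minimum in (1), and consider a sampling agent $i$.

- If $i\in S$, then $9l_i/K_i^2\le\beta$, so the terms of $\Xi_i$ with $k\ge2$ have a nonpositive sum. Also $\|\Delta_1\|\le M_i/K_i\le2\epsilon_i$. Hence $\Xi_i\le4R\epsilon_i+2\epsilon_i^2/\beta$.
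- If $i\notin S$, we use $\sum_k\|\Delta_k\|^2\le M_i^2\sum_ka_k^2\le4M_i^2/N_i$. Hence $\Xi_i\le4R\epsilon_i+2M_i^2/(\beta N_i)$.

Therefore $\sum_i\Xi_i\le4R\mathcal E_1+2\mathcal E^2/\beta\le5R\mathcal E$. By (5) and the convexity of $L_i(\cdot,y)$,

$$
G(\hat y)+L(\bar x,y)\le\frac{36\mathcal E}R\|y\|^2+5R\mathcal E\qquad\text{for all }y\in Y .
$$

Recall that $G(\hat y)\ge-f^*$ and $L(\bar x,y^*)\ge f^*$. The choice $y=y^*$ gives the bound on $\operatorname{Gap}$, and $y=0$ gives $f(\bar x)-f^*\le5R\mathcal E$. If $v=P_Yr(\bar x)\ne0$, the choice $y=y^*+Rv/\|v\|$ gives $\|v\|\le149\mathcal E$. Inequality (3) completes the proof. ∎

### B. Non-Ergodic Rate

For strongly convex costs, each agent can return its last response. We adapt the accumulative regularization of [16], [17], retiring agents as their budgets run out.

**Theorem 2.** Let Assumptions 1 and 2 hold with all $l_i<\infty$, and let $\Gamma=\sum_il_i/N_i^2$. There is a deterministic algorithm within the budgets $N_i$, which does not use $R$, such that the vector $x$ of the agents' last responses satisfies $\operatorname{Err}(x)=O(R\Gamma)$.

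*Proof.* Set $\hat y_0=0$, $G_0=G$, and $\sigma_j=2^{21}4^j\Gamma$. Agent $i$ is *active* in stage $j\ge1$ if $N_i\ge2^{j+2}$.

At the start of the first stage $j$ in which it is not active, an agent *retires*. It computes its response to $\hat y_{j-1}$ and keeps it as its output. Obtain $G_j$ from $G_{j-1}$ by replacing each retiring $g_i$ with its linearization at $\hat y_{j-1}$, and adding $\frac{\sigma_j}2\|\cdot-\hat y_{j-1}\|^2$. The agents retiring at stage $j$ have $N_i<2^{j+2}$, so their curvatures sum to at most $16\cdot4^j\Gamma\le\sigma_j$.

If no agent is active, stop. Otherwise compute $\hat y_j$ by running Algorithm 1 on $G_j$ from $\hat y_{j-1}$, with averaging agents only.

- An active agent receives the budget $\lfloor N_i/2^{j+1}\rfloor\ge\max\{2,N_i/2^{j+2}\}$. In total it makes at most $N_i/2+1\le N_i$ solves.
- The known quadratic part of $G_j$ has curvature $\bar\sigma_j=\sum_{k\le j}\sigma_k$. By Remark 1 it can be treated as one more averaging agent, with budget $256$. It requires no solves.

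Let $\Gamma_j$ be the sum of curvature divided by squared budget in this run. Then $\Gamma_j\le(2^{-17}+2^{-16})\bar\sigma_j$. Take $\beta=36\Gamma_j$, and let $y_j^*$ minimize $G_j$ over $Y$. By (5) and strong convexity,

$$
\|\hat y_j-y_j^*\|\le\sqrt{72\Gamma_j/\bar\sigma_j}\ \|\hat y_{j-1}-y_j^*\|\le\tfrac1{24}\|\hat y_{j-1}-y_j^*\| .
$$

Put $y_0^*=y^*$ and $d_j=\|\hat y_j-y_j^*\|$, so that $d_0\le R$. The gradient of $G_j-G_{j-1}$ at $y_{j-1}^*$ has norm at most $2\sigma_jd_{j-1}$. The optimality conditions of $y_{j-1}^*$ and $y_j^*$, with the $\sigma_j$-strong convexity of $G_j$, give $\|y_j^*-y_{j-1}^*\|\le2d_{j-1}$. Hence $d_j\le d_{j-1}/8$.

Let $\ell$ be the stage at which the algorithm stops. For $1\le j\le\ell$,

$$
\|y_\ell^*-\hat y_{j-1}\|\le d_{j-1}+2\sum_{k=j}^\ell d_{k-1}\le32\cdot8^{-j}R .
$$

In particular $\|y_\ell^*\|\le4R$, and the vector $e=\sum_{j\le\ell}\sigma_j(y_\ell^*-\hat y_{j-1})$ has norm at most $2^{26}R\Gamma$.

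All agents are linearized in $G_\ell$, so $r(x)-e$ lies in the normal cone of $Y$ at $y_\ell^*$. Since $Y$ is a cone, it follows that $\|P_Yr(x)\|\le\|e\|$ and $\langle y_\ell^*,r(x)\rangle=\langle y_\ell^*,e\rangle$. Finally, the smoothness of the $g_i$ gives

$$
f(x)+\langle y_\ell^*,r(x)\rangle\le-G(y_\ell^*)+\sum_{j\le\ell}8\cdot4^j\Gamma\,\|y_\ell^*-\hat y_{j-1}\|^2\le f^*+O(R^2\Gamma).
$$

Thus $f(x)-f^*\le4R\|e\|+O(R^2\Gamma)$, and (3) finishes the proof. ∎

### C. Lower Bound

Placing the agents on orthogonal sets of constraints gives only the term $\mathcal E_2$. To obtain the sum $\mathcal E_1$, all agents must resist along the same hidden direction, each on its own time scale. The following inequality shows that no ordering of the solves prevents this.

Let $\omega_i>0$ sum to one, and let $N_i\ge2$ be real numbers. Given a sequence of agents $i_1,\dots,i_T$, define the masses

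$$
m_0=m_{T+1}=1,\qquad m_t=\omega_{i_t}/N_{i_t}\quad(1\le t\le T).
$$

The *marks* of agent $i$ are $0$, $T+1$, and the $k_i$ indices $t$ with $i_t=i$. Its *blocks* $I_{i,0},\dots,I_{i,k_i}$ are the integer intervals between consecutive marks, with both endpoints included. For $v=(v_0,\dots,v_{T+1})$, put

$$
D_i(v)^2=\sum_{j=0}^{k_i}\ \min_{\pi\in\mathbb R}\sum_{t\in I_{i,j}}m_t(v_t-\pi)^2 .
$$

**Proposition 3.** If $\sum_{t=1}^Tm_t\le1$, then every $v$ satisfies

$$
\Lambda(v):=\sum_i\omega_iN_iD_i(v)\ge10^{-3}\,|v_{T+1}-v_0| .
$$

*Proof.* We may assume $v_0=0$ and $v_{T+1}=1$. Write $\Lambda=\Lambda(v)$. By Markov's inequality, the set $U=\{i:N_iD_i(v)\le2\Lambda\}$ has $\omega$-weight at least $1/2$. For numbers $\pi_{i,j}$ attached to the blocks of the agents in $U$, define

$$
E_t=\sum_{i\in U}\omega_iN_i^2\operatorname*{avg}_{j:\,t\in I_{i,j}}(v_t-\pi_{i,j})^2,\qquad E(v,\pi)=\sum_{t=0}^{T+1}m_tE_t .
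$$

Each average is over one or two blocks. We have $\min_\pi E(v,\pi)\le4\Lambda^2$. With $U$ now fixed, it suffices to bound below the minimum of $E$ over all $\pi$ and all $v$ with the given endpoints.

*Step 1: a monotone minimizer.* Minimize $E$ over the compact set on which $v$ and every sequence $\pi_{i,\cdot}$ are nondecreasing with values in $[0,1]$.

For such a $v$, the best unconstrained $\pi_{i,j}$ is a weighted mean of $v$ over $I_{i,j}$, and these means are nondecreasing in $j$. For such a $\pi$, the best unconstrained $v_t$, $1\le t\le T$, is the mean of the numbers $\operatorname{avg}_{j:t\in I_{i,j}}\pi_{i,j}$ with weights proportional to $\omega_iN_i^2$. This is nondecreasing in $t$.

So the constrained minimizer is an unconstrained minimizer in $v$ and in $\pi$ separately. Since $E$ is convex and differentiable, it is a global minimizer. Fix it.

*Step 2: slicing by levels.* Set $\pi_{i,-1}=0$ and $\pi_{i,k_i+1}=1$. Number the marks of agent $i$ from $0$ to $k_i+1$, and assign the interval $[\pi_{i,j-1},\pi_{i,j}]$ to mark number $j$. These intervals partition $[0,1]$.

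For almost every level $\theta\in(0,1)$, let $t_i(\theta)$ be the mark whose interval contains $\theta$. Let $A_i(\theta)$ be $N_i$ times the length of that interval. Since $\sum_i\omega_i/N_i\le m_0=m_{T+1}$,

$$
E\ge\sum_{i\in U}\ \sum_{t\text{ a mark of }i}\frac{\omega_i}{N_i}E_t\ge\int_0^1\sum_{i\in U}\frac{\omega_i}{A_i(\theta)}E_{t_i(\theta)}\,d\theta. \tag{13}
$$

Call $i\in U$ *good* at $\theta$ if $A_i(\theta)\ge1/8$ and $\theta$ lies in the middle half of its interval. Let $\Omega(\theta)$ be the weight of the good agents. The intervals with $A_i<1/8$ have total weighted length at most $\sum_i\omega_i(k_i+2)/(8N_i)\le1/4$. Hence

$$
\int_0^1\Omega(\theta)\,d\theta\ge\frac12\Big(\frac12-\frac14\Big)=\frac18. \tag{14}
$$

*Step 3: one level.* Fix $\theta$ with $\Omega=\Omega(\theta)>0$. Number the good agents in order of $t_i(\theta)$, breaking ties arbitrarily. With sums over good agents only, put

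$$
S_j^-=\sum_{i\le j}\omega_iA_i^2,\qquad S_j^+=\sum_{i\ge j}\omega_iA_i^2,\qquad S_j=\min\{S_j^-,S_j^+\}.
$$

Let $t=t_j(\theta)$.

- If $v_t\le\theta$, then $t\le T$. Each good $i\le j$ has a block containing $t$ whose value $\pi$ is at least $\theta+A_i/(4N_i)$.
- If $v_t>\theta$, then $t\ge1$. Each good $i\ge j$ has a block containing $t$ whose value $\pi$ is at most $\theta-A_i/(4N_i)$.

In both cases $E_{t_j(\theta)}\ge S_j/32$.

Let $\mathcal J$ be the set of $j$ for which both $\sum_{i\le j}\omega_i$ and $\sum_{i\ge j}\omega_i$ are at least $\Omega/4$. It is an interval of weight at least $\Omega/2$, and $S_j^\pm\ge\Omega/256$ on it.

In the sum $\sum_{j\in\mathcal J}\omega_jA_j^2/(S_j^-)^2$, the first term is at most $256/\Omega$. Each later term is at most $1/S_{j-1}^--1/S_j^-$. So this sum is at most $512/\Omega$. The same holds with $S^+$, and therefore

$$
\sum_{j\in\mathcal J}\omega_j(A_j/S_j)^2\le1024/\Omega .
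$$

Hölder's inequality gives

$$
\Big(\frac\Omega2\Big)^3\le\Big(\sum_{j\in\mathcal J}\omega_j\frac{S_j}{A_j}\Big)^2\sum_{j\in\mathcal J}\omega_j\Big(\frac{A_j}{S_j}\Big)^2,
$$

so $\sum_{j\in\mathcal J}\omega_jS_j/A_j\ge\Omega^2/91$.

The integrand in (13) is thus at least $\Omega(\theta)^2/(32\cdot91)$. By (14) and Jensen's inequality, $4\Lambda^2\ge1/(32\cdot91\cdot64)$. This implies $\Lambda\ge10^{-3}$. ∎

**Theorem 3.** Fix $R>0$, bounds $l_i,M_i$ as in Assumption 1, and budgets $N_i\ge2$. Let $d\ge4\sum_iN_i$, $p=3d$, and $m=0$. For every deterministic algorithm within these budgets, there is an instance satisfying Assumptions 1 and 2 on which its outputs $x$ and $\hat y$ obey

$$
\operatorname{Err}(x)\ge10^{-10}\mathcal E,\qquad\operatorname{Gap}(\hat y)\ge10^{-10}\mathcal E .
$$

*Proof.* We give one instance for each of $\mathcal E_1$ and $\mathcal E_2$, and use the one for the larger term. Both are built while the algorithm runs, by the resisting-oracle method of [18], [11]. Write $x_i=(\xi_i^1,\xi_i^2,\xi_i^3)$, with three components in $\mathbb R^d$.

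*Part 1: the term $\mathcal E_1$.* Put $\omega_i=\epsilon_i/\mathcal E_1$ and $\alpha=10^{-8}\mathcal E_1$. Let $i_1,\dots,i_T$ be the agents that the algorithm calls, and define masses and blocks as above. The budgets imply $\sum_{t=1}^Tm_t\le1$.

Fix a unit vector $e_0$. When the $t$-th price is announced, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to the first $t$ prices. At the end, choose a unit vector $e_{T+1}$ orthogonal to all these vectors and prices, to $\hat y$, and to the third components of all outputs $x_i$. This requires $d\ge2T+n+3$, which holds.

Let $\mathbf u=\sum_{t=0}^{T+1}\sqrt{m_t}\,e_t$, so that $\|\mathbf u\|^2\le3$. To a block $I$ associate the subspace $\operatorname{span}\{e_t:t\in I\}\cap\mathbf u^\perp$. Let $V_i^1$ and $V_i^2$ be the sums of these subspaces over the even-numbered and the odd-numbered blocks of agent $i$. Both are orthogonal sums. Let $V_i^3=\mathbb Re_{T+1}$, and define

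$$
\begin{aligned}
X_i&=\{x_i:\ \xi_i^a\in V_i^a,\ \|\xi_i^a\|\le\epsilon_iN_i/6,\ a=1,2,3\},\\
f_i(x_i)&=\frac{3R}{2\epsilon_iN_i^2}\|x_i\|^2+\frac R8\|\xi_i^3\|,\\
r_i(x_i)&=\omega_i\alpha e_0-\xi_i^1-\xi_i^2-\xi_i^3 .
\end{aligned}
$$

Assumption 1 holds because $\epsilon_iN_i^2/R\le l_i$ and $\epsilon_iN_i\le M_i$.

The construction is consistent with the answers given along the way. The response at the $t$-th solve depends only on the projections of the price onto the spaces $V_{i_t}^a$. That price is orthogonal to $e_t,e_{t+1},\dots$. So only blocks ending at or before $t$ matter, and these are already determined.

We next verify Assumption 2. For a price $y$ put $v_t=\langle y,e_t\rangle/\sqrt{m_t}$. The squared norm of its projection onto the subspace of a block $I$ is $\min_\pi\sum_{t\in I}m_t(v_t-\pi)^2$. Define the nondecreasing function

$$
H_i(u)=\max_{0\le\rho\le\epsilon_iN_i/6}\Big\{\rho u-\frac{3R\rho^2}{2\epsilon_iN_i^2}\Big\}\ge0 .
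$$

Then

$$
G(y)=-\alpha v_0+\sum_i\Big(H_i(\|P_{V_i^1}y\|)+H_i(\|P_{V_i^2}y\|)+H_i\big([|v_{T+1}|-R/8]_+\big)\Big). \tag{15}
$$

Take $\rho=\kappa\epsilon_iN_i$ with $\kappa=2\cdot10^{-5}$ in each $H_i$. Proposition 3 gives

$$
\begin{aligned}
G(y)&\ge-\alpha v_0+\kappa\mathcal E_1\big(\Lambda(v)+[|v_{T+1}|-R/8]_+\big)-\tfrac92\kappa^2R\mathcal E_1\\
&\ge-\alpha v_0+2\alpha(v_0-R/8)-0.18\,\alpha R\ \ge\ \alpha(v_0-R/2).
\end{aligned} \tag{16}
$$

Since $G(0)=0$, (15) and (16) show that only prices with $0\le v_0\le R/2$ matter when minimizing $G$. Clipping every $v_t$ to $[0,v_0]$ increases no term of (15). So $G$ has a minimizer in the span of the $e_t$ with all $v_t\in[0,R/2]$. Its norm is at most $\sqrt3R/2\le R$. As $X$ is compact, the minimax theorem gives Assumption 2.

It remains to bound the errors. If $x\in X$, then each $\xi_i^3$ is both parallel and orthogonal to $e_{T+1}$, so it vanishes. Hence $\langle r(x),\mathbf u\rangle=\alpha$, and $\operatorname{Err}(x)\ge\alpha/\sqrt3$.

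The price $\hat y$ has $v_{T+1}=0$. By (15), $G(\hat y+\frac R8\mathbf u)=G(\hat y)-\alpha R/8$. Hence $\operatorname{Gap}(\hat y)\ge\alpha/8$.

*Part 2: the term $\mathcal E_2$.* We use an orthogonal sum of smoothed maximum functions, of the type used in [18], [19]. Put $\tau=\mathcal E_2/2$ and $U=\{i:Rl_i/N_i^2>\tau\}$. Taking $S=\mathcal V\setminus U$ in (1) shows that $\sum_{i\in U}M_i^2/N_i\ge\tau^2$. Choose finite numbers $0<\tilde M_i\le M_i$ with

$$
\sum_{i\in U}\tilde M_i^2/N_i=\tau^2/32 .
$$

Agents outside $U$ have $X_i=\{0\}$, $f_i=0$, and $r_i=0$. For $i\in U$, omitting the index $i$, put

$$
\tilde l=\frac{\tau N^2}R\le l,\qquad\delta=\frac{\tilde M}{2\tilde l},\qquad\theta=\frac{2\tilde MR}{\tau N}\ge(N+3)\delta .
$$

At the agent's $j$-th solve, choose a unit vector $e_{i,j}$ orthogonal to all vectors chosen so far and all prices announced so far. At the end, choose the remaining vectors up to $e_{i,N+2}$ in the same way, and also orthogonal to $\hat y$ and to the third components of the outputs. Let $X_i$ consist of the points

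$$
\xi^1=\sum_{j\le N+1}\lambda_je_{i,j},\quad\xi^2=0,\quad\xi^3=\lambda_{N+2}e_{i,N+2},\qquad\lambda\ge0,\quad\sum_{j\le N+2}\lambda_j=\frac{\tilde M}2 .
$$

Set

$$
r_i=\xi^1,\qquad f_i=\frac{\|\lambda\|^2}{2\tilde l}+\delta\sum_jj\lambda_j+\theta\lambda_{N+2}.
$$

Assumption 1 holds. At the $j$-th solve, the derivative of the Lagrangian in $\lambda_j$ is at most $(j+1)\delta$. Its derivative in any positive $\lambda_{j'}$ with $j'>j$ is strictly larger. So the response uses only $\lambda_1,\dots,\lambda_j$, and the construction is consistent.

Let $x_i^*$ put all its mass on $\lambda_{N_i+2}$. Then $r(x^*)=0$. Comparing derivatives shows that $x^*$ is the response to

$$
y^*=\sum_{i\in U}\big((N_i+3)\delta_i+\theta_i\big)\sum_{j\le N_i+1}e_{i,j},\qquad\|y^*\|^2\le\sum_{i\in U}8N_i\theta_i^2=R^2 .
$$

So Assumption 2 holds.

An output $x\in X$ has $\lambda_{N_i+2}=0$ for every $i\in U$. Therefore

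$$
\|r(x)\|^2\ge\sum_{i\in U}\frac{\tilde M_i^2}{4(N_i+1)}\ge\frac{\tau^2}{256},
$$

and $\operatorname{Err}(x)\ge\mathcal E_2/32$. Finally, evaluate $L(\cdot,\hat y)$ at the point where each agent in $U$ puts all its mass on $\lambda_{N_i+1}$. This gives

$$
-G(\hat y)\le f^*-\sum_{i\in U}\theta_i\tilde M_i/2=f^*-R\tau/32,
$$

so $\operatorname{Gap}(\hat y)\ge\mathcal E_2/64$. ∎

**Remark 2.** If all $M_i=\infty$, then $\mathcal E_2\le\mathcal E_1=R\sum_il_i/N_i^2$, and Part 1 suffices. That instance also satisfies the assumptions of [1]. Indeed, by (16) the dual function remains bounded below when $\alpha$ is doubled, so the doubled problem is feasible. Halving one of its feasible points gives a feasible point of the original problem in the relative interior of $X$.

## V. Consequences

The first consequence tells a system operator how to divide a total amount of work.

**Corollary 1.** Let all $l_i<\infty$ and all $M_i=\infty$. Suppose that a solve of agent $i$ costs $q_i>0$ and that the total cost is at most $C$. Put

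$$
Z=\sum_iq_i^{2/3}l_i^{1/3},\qquad N_i=\frac CZ\Big(\frac{l_i}{q_i}\Big)^{1/3},
$$

and assume that $C$ is large enough for all $N_i\ge2$. In sufficiently high dimension, the deterministic minimax value of $\operatorname{Err}$ is $\Theta(RZ^3/C^2)$. This holds even if the work is allocated adaptively, and the fixed budgets $\lfloor N_i\rfloor$ attain it.

*Proof.* We have $\sum_iq_iN_i=C$ and $\sum_il_i/N_i^2=Z^3/C^2$. So Theorem 2 gives the upper bound.

In Part 1 of the proof of Theorem 3, these real numbers $N_i$ give $m_t=q_{i_t}/C$. Apart from fixing the dimension, that argument uses the budgets only through $\sum_{t=1}^Tm_t\le1$. This is now exactly the constraint on the total cost. ∎

For example, let $q_i=1$ and $l_i=i^{-3}$, with $n\ge2$. For small $\varepsilon$, reaching error $\varepsilon$ takes $\Theta((\ln n)^{3/2}\sqrt{R/\varepsilon})$ solves in total. Equal budgets require $\Theta(n\sqrt{R/\varepsilon})$.

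Formula (1) also shows what happens when strong convexity fails for some agents. With equal budgets $N$, one agent with $l_i=\infty$ forces an error of order at least $M_i/\sqrt N$. With individual budgets, each strongly convex agent still needs only $O(1+\sqrt{R\bar l/\varepsilon})$ solves, where $\bar l$ is the sum of the finite $l_i$.

The bounds on $\operatorname{Gap}$ apply to general sums of convex functions.

**Corollary 2.** Let $g_1,\dots,g_n$ be convex on $\mathbb R^d$, and let their sum have a minimizer of norm at most $R$. Consider deterministic algorithms that evaluate $g_i$ and one of its subgradients at most $N_i\ge2$ times, with $d\ge4\sum_iN_i$. The minimax objective error is

$$
\Theta\Big(R^2\sum_i\frac{l_i}{N_i^2}\Big)\qquad\text{if each }g_i\text{ is }l_i\text{-smooth},
$$

$$
\Theta\Big(R\sum_i\frac{M_i}{N_i}+R\Big(\sum_i\frac{M_i^2}{N_i}\Big)^{1/2}\Big)\qquad\text{if each }g_i\text{ is }M_i\text{-Lipschitz}.
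$$

*Proof.* Smooth convex functions on $\mathbb R^d$ satisfy (4). Subgradients of an $M_i$-Lipschitz function differ by at most $2M_i$. So Remark 1 and the proof of Theorem 1 give the upper bounds.

The dual functions constructed in Theorem 3 are $l_i$-smooth and $M_i$-Lipschitz, and a solve reveals their value and gradient. This gives the lower bounds. ∎

In the smooth case, budgets $N_i\approx\varrho\sqrt{l_iR^2/\varepsilon}\ge2$ give error $\Theta(n\varepsilon/\varrho^2)$. So the best sliding prefactor is $\varrho=\Theta(\sqrt n)$, however widely the $l_i$ are separated.

For an average of $n$ functions that are $M$-Lipschitz, $O(n+nMR/\varepsilon+M^2R^2/\varepsilon^2)$ subgradient evaluations suffice. Once $\varepsilon\le MR/n$, this deterministic count has the same order as that of stochastic subgradient descent.

## VI. Conclusions

For deterministic algorithms based on local Lagrangian solves, and with sufficiently many couplings, formula (1) gives the best accuracy attainable from any budgets $N_i\ge2$, up to universal constants. Standing bids let the agents run accelerated iterations on unrelated schedules. Proposition 3 shows that no adaptive ordering of the solves improves the order of the resulting bound. We have not determined the corresponding rate for randomized algorithms or for augmented local subproblems, nor the least communication compatible with optimal budgets.
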